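# A Sharp Threshold for the Breakdown of Cross-Validation in Gaussian Kernel Machines with Correlated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation is commonly said to break down under correlated errors. We determine when it does, for the least squares support vector machine with Gaussian kernel and both tuning parameters chosen by leave-$(2l+1)$-out cross-validation. The design is equispaced on an interval and the mean is nonconstant and Hölder continuous. The errors form a sub-Gaussian linear process with summable autocovariances and positive spectral density. The regularization constant is at most $\exp(\log^2 n)$.

If the bandwidth must cover a polylogarithmic number of design points, the threshold is one half of the long-run variance. When the deleted lags carry more than half, the fit is within a constant factor of the best tuning, up to a remainder of order $(\log\log n)/n$. When they carry less, every polynomial rate is lost. If the bandwidth is unrestricted, an explicit index separates the same oracle inequality from inconsistency. Sufficiently long windows of polylogarithmic length give leading constant one, even when chosen from the data.

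For AR(1) errors, unrestricted leave-one-out cross-validation has a positive critical coefficient, which tends to about $0.32$ as the signal-to-noise ratio grows. Between zero and the critical value, it attains the exact local minimax constant for analytic means and Gaussian errors, without any correction.

**Keywords:** nonparametric regression, correlated errors, cross-validation, Gaussian kernel, oracle inequality, phase transition

## 1. Introduction

A kernel method can follow almost any trend, so its accuracy rests on its tuning parameters. Consider observations

$$Y_i=m(x_i)+e_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1}$$

Throughout, $m$ is Hölder continuous with some positive exponent, $v=\int_0^1m^2-(\int_0^1m)^2>0$, and the errors are of the following kind.

**Definition 1 (Short-Range Errors)** *The sequence $\{e_i\}$ is short-range if*

- *$e_i=\sum_{j\in\mathbb Z}\psi_j\xi_{i-j}$, where $\sum\psi_j^2<\infty$ and the $\xi_j$ are i.i.d., centered and sub-Gaussian;*
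- *the autocovariances $\Gamma_j=\mathbf E[e_0e_j]$ are absolutely summable, and $f(\omega)=\sum_j\Gamma_je^{\mathrm ij\omega}$ is strictly positive.*

Every centered stationary Gaussian process with the second property qualifies. We write

$$\sigma^2=\Gamma_0,\qquad \tau=\sum_{j\in\mathbb Z}\Gamma_j,\qquad \tau_l=\sum_{|j|\le l}\Gamma_j,\qquad \nu_l=2\tau_l-\tau .$$

Altman (1990) and Hart (1991) showed that correlation misleads cross-validation (CV) for classical kernel smoothers. Chu & Marron (1991) computed the effect of deleting $2l+1$ observations at a time, and Hall, Lahiri & Polzehl (1995) proved first-order optimality for suitably growing $l$. Another remedy is a kernel that vanishes at the origin (Kim et al., 2009; De Brabanter et al., 2011, 2018; Liu & Kong, 2025). Other corrections use the covariance structure (Rabinowicz & Rosset, 2022; Atanasov, Zavatone-Veth & Pehlevan, 2024). For independent errors, the classical optimality theorems concern one ridge parameter or a discrete set of smoothers (Li, 1986, 1987).

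De Brabanter et al. (2011) proposed leave-$(2l+1)$-out CV for both parameters of the least squares support vector machine (LS-SVM; Suykens et al., 2002), and supported it by simulation. We know of no theorem that says when this procedure works, or how much correlation the case $l=0$ tolerates. This paper answers both questions for model (1), with the regularization constant capped at $\exp(\log^2n)$ and apart from the critical cases themselves.

## 2. Problems With Joint Tuning

Let $\mathcal H_h$, with norm $\|\cdot\|_h$, be the reproducing kernel Hilbert space of $\exp\{-(x-y)^2/2h^2\}$ on $\mathbb R$. For $\theta=(\gamma,h)$, the LS-SVM minimizes

$$\sum_{i=1}^n\{Y_i-\mu-g(x_i)\}^2+\gamma^{-1}\|g\|_h^2\qquad\text{over }\mu\in\mathbb R,\ g\in\mathcal H_h .$$

The fitted vector is $SY$ for a symmetric matrix $S=S(\theta)$. Put $B=I-S$ and $D=\operatorname{tr}S$. We identify a function with its vector of values at the design points, and $\|\cdot\|$ is the Euclidean or operator norm.

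Let $r_i$ be the error made in predicting $Y_i$ when the observations with $|j-i|\le l$ are left out. Define

$$\mathrm{CV}_l(\theta)=\frac{\|r\|^2}{n},\qquad \mathrm{ASE}(\theta)=\frac{\|SY-m\|^2}{n},\qquad R_\nu(\theta)=\frac{\|Bm\|^2+\nu D}{n}.$$

With $L=\log n$, we use the search regions

$$\Theta_n=\{h>0,\ 0<\gamma\le e^{L^2}\},\qquad \Theta_n^l=\{\theta\in\Theta_n: nh\ge(l+1)^2L^9\}.$$

A *minimizer* of $\mathrm{CV}_l$ is any measurable choice within $1/n$ of the infimum. We write $\Delta_n=(\log\log n)/n$, and "w.h.p." means with probability tending to one.

Table 4 of De Brabanter et al. (2011) suggests a threshold. For AR(1) errors with coefficient $\phi\le0$, leave-one-out CV does as well as their corrected method. Its average bandwidth is $0.98$ at $\phi=0.2$ and $0.66$ at $\phi=0.3$, then falls to $0.12$ at $\phi=0.4$.

The theory of classical smoothers does not settle this. The matrices $S(\theta)$ do not commute, and their equivalent kernel changes shape with $\theta$. The family runs from almost polynomial fits to almost interpolation. Moreover, the global minimum of CV can lie far from any region where a bias-variance expansion holds.

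## 3. New Results on Cross-Validation with Correlated Errors

We first expand the criterion uniformly in both parameters. We then treat searches with and without a lower limit on the bandwidth.

### 3.1 The Smoother Is Nearly a Projection

**Lemma 2** *For any points in $[0,1]$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gaussian kernel matrix, and let $\kappa_h=\lceil3/\operatorname{arsinh}(2h)\rceil$. Then $\lambda_{j+\kappa_h}\le\lambda_j/4$ for all $j$. Consequently, for every $\gamma>0$,*

$$\operatorname{tr}(S-S^2)\le3\kappa_h+1\le C(1+1/h),$$

*where $C$ is an absolute constant.*

Proof: see Appendix B. ■

Sollich & Williams (2005) described the sinc-like equivalent kernel behind this behavior. Inequalities of the same form are known for matrices with displacement structure (Beckermann & Townsend, 2017). What matters here is that the trace bound is free of $\gamma$ and $n$ and includes the boundary.

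**Theorem 3** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that w.h.p., simultaneously for all $l\le L^{20}$ and $\theta\in\Theta_n^l$,*

$$\big|\mathrm{ASE}(\theta)-R_\tau(\theta)\big|+\Big|\mathrm{CV}_l(\theta)-\frac{\|e\|^2}{n}-R_{\nu_l}(\theta)\Big|\le\varepsilon R_1(\theta)+C_\varepsilon\Delta_n .$$

Proof: see Appendix C. ■

Thus a degree of freedom costs $\tau/n$, while CV charges $(2\tau_l-\tau)/n$ for it.

### 3.2 Lower Limit on the Bandwidth

**Theorem 4** *Fix $l\ge0$ and let $\hat\theta$ minimize $\mathrm{CV}_l$ over $\Theta_n^l$.*

*(i) If $\tau_l>\tau/2$, then for every $\varepsilon>0$, w.h.p.,*

$$\mathrm{ASE}(\hat\theta)\le\big(\max\{1,\tau/\nu_l\}+\varepsilon\big)\inf_{\Theta_n^l}R_{\nu_l}+C_\varepsilon\Delta_n, \tag{2}$$

$$\mathrm{ASE}(\hat\theta)\le\big(\max\{\tau/\nu_l,\nu_l/\tau\}+\varepsilon\big)\inf_{\Theta_n^l}\mathrm{ASE}+C_\varepsilon\Delta_n. \tag{3}$$

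*(ii) If $\tau_l<\tau/2$, then w.h.p. $\mathrm{ASE}(\hat\theta)\ge c(\log n)^{-9}$ for some $c>0$.*

Proof: see Appendix D. ■

**Remark 5** *For a classical smoother with kernel $K$, Chu & Marron (1991) found the variance coefficient $\tau\int K^2-2K(0)(\tau-\tau_l)$. One half is the threshold that this formula predicts when $\int K^2=K(0)$. It also parallels the minimal penalties of Birgé & Massart (2007) and Arlot & Bach (2009). Theorems 3 and 4 show that it governs the two-parameter Gaussian family.*

### 3.3 No Lower Limit on the Bandwidth

When $a=nh$ is small, the fit can use nearby observations to predict the noise. To measure this, identify a summable sequence $(z_j)$ with $z(\omega)=\sum z_je^{\mathrm ij\omega}$, and write $\langle\cdot\rangle$ for the average over $[-\pi,\pi]$. Let $\delta_j$ denote a unit vector. Put

$$k_a(\omega)=\sum_{j\in\mathbb Z}e^{-j^2/2a^2}e^{\mathrm ij\omega},\qquad b=\frac1{1+\gamma k_a},\qquad s=1-b .$$

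Let $A=(b_{i-j})_{|i|,|j|\le l}$, $w=b*(A^{-1}\delta_0)$ and $p=\delta_0-w$. Then $p_j=0$ for $|j|\le l$. These are the weights with which kernel ridge regression on $\mathbb Z$ predicts site $0$ from the sites $|j|>l$. For $l=0$ we have $w=b/\langle b\rangle$.

**Definition 6 (Leakage Index)** *With $\mathcal E(z)=\langle|z|^2f\rangle+v\{1-z(0)\}^2$, the leakage index is*

$$\Lambda_l=\sup_{a,\gamma>0}\ \frac{2\sum_j\Gamma_jp_j}{\mathcal E(p)} . \tag{4}$$

The index does not depend on $n$, and it depends on $m$ only through $v$.

**Lemma 7** *We have $\Lambda_l\ge2(1-\tau_l/\tau)$. In particular, $\Lambda_l<1$ implies $\tau_l>\tau/2$, and $\tau_l<\tau/2$ implies $\Lambda_l>1$.*

Proof: see Appendix E. ■

**Theorem 8** *Fix $l\ge0$ and let $\hat\theta$ minimize $\mathrm{CV}_l$ over $\Theta_n$.*

*(i) If $\Lambda_l<1$, then w.h.p. $\hat\theta\in\Theta_n^l$. Inequalities (2) and (3) hold, and the infimum in (3) may be taken over all of $\Theta_n$.*

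*(ii) If $\Lambda_l>1$, then w.h.p. $\mathrm{ASE}(\hat\theta)\ge c$ for some $c>0$.*

Proof: see Appendix F. ■

The next result lets the window depend on the data in any way. Define

$$\mathcal L_n=\Big\{0\le l\le L^{20}:\ (l+1)^2\sum_{|j|>l}\Gamma_j^2\le L^{-14}\Big\}.$$

**Theorem 9** *Suppose that w.h.p. $\hat l\in\mathcal L_n$, and let $\hat\theta$ minimize $\mathrm{CV}_{\hat l}$ over $\Theta_n$. Then for every $\varepsilon>0$, w.h.p.,*

$$\mathrm{ASE}(\hat\theta)\le(1+\varepsilon)\inf_{\Theta_n}\mathrm{ASE}+C_\varepsilon\Delta_n .$$

Proof: see Appendix F. ■

If the autocovariances decay geometrically, $\mathcal L_n$ eventually contains every $l$ between $(\log\log n)^2$ and $L^{20}$. If $\Gamma_j=O(j^{-2})$, it contains every $l$ between $L^{15}$ and $L^{20}$. For independent errors it contains $l=0$.

### 3.4 The Price of Leaving Correlation Uncorrected

**Corollary 10** *Assume the conditions of Theorem 4(i) or Theorem 8(i).*

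*(a) If $m$ has Hölder smoothness $\beta>0$, then $\mathrm{ASE}(\hat\theta)=O_P(n^{-2\beta/(2\beta+1)})$.*

*(b) Suppose $m$ is bounded and analytic inside the ellipse with foci $0,1$ and semi-axes summing to $\varrho/2$, where $\varrho>1$. Then for every $\varepsilon>0$, w.h.p.,*

$$\mathrm{ASE}(\hat\theta)\le\big(\max\{\tau,\nu_l\}+\varepsilon\big)\frac{\log n}{2n\log\varrho}.$$

*This holds uniformly over a small ball around $m$ in the supremum norm on the ellipse. For Gaussian errors, no estimator satisfies such a uniform bound with a constant below $\tau$, even if it knows the covariances.*

Proof: see Appendix G. ■

If $\tau_l\le\tau$, then $\max\{\tau,\nu_l\}=\tau$. So, below the threshold, neglected positive correlation costs nothing to first order for analytic means. Exact constants for analytic functions in white noise are classical; see Golubev, Levit & Tsybakov (1996).

## 4. Examples

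### 4.1 Leave-One-Out CV Under Negative and Positive Correlation

Define

$$\chi^*=\min_{0<t<1}\frac{\tan\{\pi t(2-t)/2\}}{\tan(\pi t/2)}\approx1.939,\qquad \phi^*=\frac{\chi^*-1}{\chi^*+1}\approx0.32 .$$

**Theorem 11** *(a) If $f$ is nondecreasing on $[0,\pi]$, then $\Lambda_0\le0$ for every $v>0$.*

*(b) Let $\Gamma_j=\sigma^2\phi^{|j|}$ with $|\phi|<1$. There is $\phi_c\in(0,\phi^*]$, depending only on $v/\sigma^2$, such that $\Lambda_0<1$ for $\phi<\phi_c$ and $\Lambda_0>1$ for $\phi>\phi_c$. The value $\phi_c$ is nondecreasing in $v/\sigma^2$. It tends to $0$ as $v/\sigma^2\to0$ and to $\phi^*$ as $v/\sigma^2\to\infty$.*

Proof: see Appendix H. ■

Negative AR(1) correlation therefore never changes the rate attained by leave-one-out CV, whereas a coefficient above $\phi^*$ makes the unrestricted search inconsistent. This agrees with the pattern recalled in Section 2.

Since $\phi^*<1/3$, the failure begins while $\nu_0$ is still positive. It comes from a distant minimum of CV that the expansion of Theorem 3 cannot see.

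### 4.2 Choice of the Window

For AR(1) errors, $\nu_l/\tau=1-4\phi^{l+1}/(1+\phi)$. Table 1 lists the resulting thresholds for positive $\phi$.

| $l$ | 0 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| critical $\phi$ | 0.333 | 0.640 | 0.761 | 0.882 | 0.936 |

Table 1: Positive AR(1) coefficient at which $\tau_l=\tau/2$.

De Brabanter et al. (2011) take $l$ to be the first lag with an insignificant residual autocorrelation. Theorem 9 justifies their final tuning step whenever that lag lies in $\mathcal L_n$ w.h.p.

One small autocorrelation is not enough, however. For $e_i=\phi e_{i-2}+\xi_i$ with $1/3<\phi<1$, we have $\Gamma_1=0$ but $\tau_1<\tau/2$. Stopping at $l=1$ then gives an inconsistent fit, by Lemma 7 and Theorem 8.

## 5. Conclusion

In model (1), cross-validation of the Gaussian LS-SVM has a sharp threshold in the error correlation. On one side it keeps the optimal rates, and sometimes the optimal constant. On the other side, an unrestricted search over the bandwidth is inconsistent.

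The critical cases $\tau_l=\tau/2$ and $\Lambda_l=1$ remain open, as do irregular designs and $\gamma>e^{L^2}$. We do not claim that the factor in (3) is attained. The results are asymptotic, and the powers of $\log n$ come from the proofs and are not practical recommendations.

## Appendix A. Facts About the LS-SVM

Constants $c,C>0$ may change from line to line, and $n$ is large. Let $\Omega$ be the kernel matrix, $B_0=(I+\gamma\Omega)^{-1}$ and $S_0=I-B_0$. Let $\Pi$ project onto $\mathbf 1^\perp$. Minimizing first over $g$ and then over $\mu$ gives

$$y^TBy=\min_{\mu,g}\{\|y-\mu-g\|^2+\gamma^{-1}\|g\|_h^2\},\qquad B=B_0-\frac{B_0\mathbf 1\mathbf 1^TB_0}{\mathbf 1^TB_0\mathbf 1}=\Pi(I+\gamma\Pi\Omega\Pi)^{-1}\Pi. \tag{5}$$

Hence $0\preceq S_0\preceq S\preceq I$, $\operatorname{tr}(S-S_0)\le1$, $D\ge1$, and

$$z^TSz=\sup\{(z^TF)^2:\ F=\mu+g,\ \|F\|^2+\gamma^{-1}\|g\|_h^2\le1\}. \tag{6}$$

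Leaving out $J=\{j:|j-i|\le l\}$ amounts to minimizing $y^TBy$ over $y_J$. Therefore

$$r_i=[B_{JJ}^{-1}(BY)_J]_i. \tag{7}$$

Put $a=nh$ and $q=e^{-1/2a^2}$. The matrix $\Omega$ is Toeplitz with symbol $k_a$. Poisson summation and Jacobi's triple product give

$$k_a(\omega)=\sqrt{2\pi}\,a\sum_je^{-a^2(\omega+2\pi j)^2/2}=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos\omega+q^{4j-2}). \tag{8}$$

So $k_a$ is positive and decreasing on $[0,\pi]$, and $\|\Omega\|\le k_a(0)\le1+3a$. The inverse of a compression of a positive operator is at most the compression of its inverse. This gives

$$D\ge n\langle s\rangle. \tag{9}$$

Next let $P_K$ project onto the polynomials of degree below $K$. Since $S_0\preceq I$ and $S_0\preceq\gamma\Omega$, we have $\operatorname{tr}S_0\le K+\gamma\operatorname{tr}\{(I-P_K)\Omega\}$. Write $\Omega_{ij}=\mathbf Ee^{\mathrm iU(x_i-x_j)}$ with $U\sim N(0,h^{-2})$, and expand $e^{\mathrm iUx}$ about $x=1/2$. This yields

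$$D\le1+K+\gamma n\,\mathbf E\min\{1,(|U|/2)^{2K}/K!^2\}. \tag{10}$$

Suppose $m$ has Hölder smoothness $\beta$, and extend it to a compactly supported function of the same smoothness. Smoothly cutting off its Fourier transform at $W\ge1$ gives $g$ with $\sup|m-g|\le CW^{-\beta}$ and $\|g\|_h^2\le Ch^{-1}e^{h^2W^2/2}$. By (5),

$$\|Bm\|^2\le m^TBm\le CnW^{-2\beta}+C(\gamma h)^{-1}e^{h^2W^2/2}. \tag{11}$$

Take $W=n^{1/(2\beta+1)}$, $\theta^\circ=(n^2,\sqrt L/W)$ and $K=\lceil9W\rceil$. Splitting at $|U|=3W$ bounds the expectation in (10) by $4^{-K}+2n^{-9/2}$. Thus

$$R_1(\theta^\circ)\le Cn^{-2\beta/(2\beta+1)},\qquad\theta^\circ\in\Theta_n^l\ \text{ for all }l\le L^{20}. \tag{12}$$

Finally, $e$ is a linear image of $\xi$ under a map whose norm is bounded uniformly in $n$. The sub-Gaussian tail bound and the Hanson-Wright inequality (Rudelson & Vershynin, 2013) give, for every vector $z$ and matrix $X$,

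$$\mathbf P(|z^Te|>t)\le2e^{-ct^2/\|z\|^2},\qquad \mathbf P(|e^TXe-\mathbf Ee^TXe|>t)\le2e^{-c\min\{t^2/\|X\|_F^2,\ t/\|X\|\}}. \tag{13}$$

In particular, w.h.p. $\|e\|^2/n=\sigma^2+O(n^{-1/3})$ and $\|Y\|^2\le Cn$. We work on this event.

## Appendix B. Proof of Lemma 2

Let $V\sim N(0,h^2/4)$ and $\Phi_g(y)=\int|g(x+\mathrm iy)|^2dx$. The space $\mathcal H_h$ consists of the entire functions, real on $\mathbb R$, for which $\mathbf E\Phi_g(V)<\infty$. The squared norm is a constant multiple of this expectation (Steinwart, Hush & Scovel, 2006).

By Plancherel's theorem, $\Phi_g(y)$ is a positive mixture of the functions $\cosh(2\omega y)$, so it increases with $|y|$. Since $\mathbf P(|V|\ge h)>1/25$,

$$\mathbf E\Phi_g(V)\le25\,\mathbf E[\Phi_g(V);|V|\ge h]. \tag{14}$$

Let $G(z)=T_{\kappa_h}(2z-1)$, where $T_j$ is the Chebyshev polynomial. Then $|G|\le1$ on $[0,1]$. If $2z-1=\cos t$ and $|\operatorname{Im}z|\ge h$, then $|\operatorname{Im}t|\ge\operatorname{arsinh}(2h)$, and so $|G(z)|\ge\sinh3>10$.

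Suppose $g\in\mathcal H_h$ vanishes at the $\kappa_h$ zeros of $G$. Then $g/G$ is entire and lies in $\mathcal H_h$. Applying (14) to $g/G$ gives $\|g/G\|_h^2\le\|g\|_h^2/4$. At the design points, $\|g/G\|\ge\|g\|$.

The $\lambda_j$ are the max-min values of $\|g\|^2/\|g\|_h^2$. Take a space of dimension $j+\kappa_h$ on which this ratio is at least $\lambda_{j+\kappa_h}$. Imposing the zeros and dividing by $G$ leaves a space of dimension at least $j$ on which the ratio is at least $4\lambda_{j+\kappa_h}$. This proves the first claim.

Summing geometric series within each residue class modulo $\kappa_h$ gives

$$\operatorname{tr}(S_0-S_0^2)\le\sum_j\min\{\gamma\lambda_j,(\gamma\lambda_j)^{-1}\}\le3\kappa_h.$$

The intercept adds $\operatorname{tr}\{(S-S_0)(I-S-S_0)\}\le1$.

## Appendix C. Proof of Theorem 3

Put $T=\|Bm\|^2+D$, $N=1+1/h$ and $M=\min\{\lfloor a\rfloor,n\}$. Then $n/M\le2N$ and $M\ge(l+1)^2L^9/2$. Let $S^{[l]}$ keep the entries of $S$ with $|i-j|\le l$ and have zeros elsewhere. All estimates are uniform in $l\le L^{20}$ and $\theta\in\Theta_n^l$.

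**Step 1: $N$ is small relative to $T$.** Fix $\varepsilon>0$. If $\gamma a\ge e^{1/2\varepsilon^2}$, then (8) gives $s\ge1/2$ on $|\omega|\le1/(\varepsilon a)$, and (9) gives $D\ge n/(2\pi\varepsilon a)$.

Otherwise $\gamma\|\Omega\|\le C_\varepsilon$. Then (5) gives $\|Bm\|^2\ge c_\varepsilon\|\Pi m\|^2\ge c_\varepsilon nv/2$, whereas $N\le1+n/L^9$. After renaming $\varepsilon$, both cases give

$$N\le\varepsilon T+1\qquad\text{for large }n. \tag{15}$$

**Step 2: leverages.** Let $Q$ be a polynomial of degree below $K$, with $M\ge16K^2$. On $[0,M]$, Markov's inequality gives $\sup|Q'|\le2K^2M^{-1}\sup|Q|$. So $|Q|$ is at least half its supremum at $M/(8K^2)$ or more of the points $1,\dots,M$. Therefore

$$\sup|Q|^2\le\frac{CK^2}{M}\sum_{j=1}^MQ(j)^2,\qquad\sup|Q'|^2\le\frac{CK^6}{M^3}\sum_{j=1}^MQ(j)^2. \tag{16}$$

For $F$ as in (6) and $K\ge1$, the reproducing property gives $|F^{(K)}|\le(\gamma2^KK!)^{1/2}h^{-K}$. Take $K=\lceil L^2\rceil$. On any interval of length $M/n\le h$, the function $F$ is then within $e^{-L^2}$ of its Taylor polynomial of degree below $K$. By (6) and (16),

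$$\bar s:=\max_iS_{ii}\le CL^4/M,\qquad(\delta_i-\delta_{i+1})^TS(\delta_i-\delta_{i+1})\le CL^{12}/M^3. \tag{17}$$

Put $\zeta=(2l+1)\bar s$. Then $\|S^{[l]}\|\le\zeta$, $\zeta\to0$ and $n\zeta^2\le CN/L$.

**Step 3: expectations.** For $X\in\{S,S^2\}$, let $t_j(X)=\sum_iX_{i,i+j}$, so that $|t_j(X)|\le D$. Since $0\preceq X\preceq S$, (17) gives, for each fixed $j$,

$$0\le\operatorname{tr}X-t_j(X)\le Cj^2nL^{12}/M^3+|j|\bar s=o(N).$$

Now $\mathbf Ee^TXe=\sum_j\Gamma_jt_j(X)$. The summability of $\Gamma_j$ and Lemma 2 give

$$\mathbf Ee^TSe=\tau D+o(T),\quad \mathbf Ee^TS^{[l]}e=\tau_lD+o(T),\quad \mathbf Ee^TS^2e=\tau D+O(N)+o(T). \tag{18}$$

**Step 4: uniform deviations.** Consider five variables: $e^TBm$, $e^TSBm$, and the three quadratic forms in (18) minus their means. We claim that w.h.p. all five are uniformly bounded by $\varepsilon T+C_\varepsilon\log L$. For fixed $\theta$ and $l$, (13) shows that each exceeds $\varepsilon T+x$ in modulus with probability at most $2e^{-c_\varepsilon(T+x)}$.

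We use the following fact (Warren, 1968; Pollack & Roy, 1993). Any $n_1\ge2$ real polynomials of degree at most $n_2$ in two variables realize at most $(Cn_1n_2)^2$ sign patterns, zeros included. By comparing coordinates with grid values, it follows that a bounded family of vectors, rational in two parameters, meets only polynomially many cells of a grid. The bound is polynomial in the dimension, the degree, and the range divided by the mesh.

The entries of $S$ are bounded by one and are rational in $(\gamma,q)$, of degree $O(n^3)$. So the matrices $S$ meet at most $n^C$ cells of mesh $n^{-3}$. Within a cell, $T$ and the five variables change by $O(1)$. A union bound over the cells and over $l$ proves the claim on $\{T\ge L^2\}$.

On $\{T<L^2\}$, (15) gives $N\le CL^2$. By (17), $\|S^{[l]}\|_F\le n^{-1/2+o(1)}$. Hence (13) and the same cells bound the centered form $e^TS^{[l]}e$ by a constant.

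For the other four variables, replace the kernel by $\sum_{j<K}\{-(x-y)^2/2h^2\}^j/j!$ with $K=\lceil L^5\rceil$. Since $h^{-2}\le CL^4$, each entry changes by at most $e^{-L^5}$. By (5), the resulting smoother $\tilde S$ satisfies $\|S-\tilde S\|\le e^{-L^4}$ and $\tilde S=P_{2K}\tilde SP_{2K}$.

Work in an orthonormal basis of the range of $P_{2K}$. The entries of $\tilde S$ and the coordinates of $P_{2K}m-\tilde Sm$ are bounded by $2L$. They are rational in $(\gamma,h^{-2})$, of degree $O(K^2)$. So they meet at most $L^C$ cells of mesh $K^{-4}$.

W.h.p. $\|P_{2K}e\|\le K$. On this event, $T$ and the four variables change by $O(1)$ within a cell. A union bound with $x=C_\varepsilon\log L$ completes the proof of the claim.

**Step 5: the criterion.** Let $u=SY-m$ and $\hat e=BY=e-u$. Expanding $(I-S_{JJ})^{-1}$ in (7) gives $r=\hat e+S^{[l]}\hat e+\rho$, where

$$|\rho_i|\le2\zeta\bar s\sqrt{2l+1}\,\|\hat e_J\|,\qquad\text{and hence}\qquad\|\rho\|\le2\zeta^2\|\hat e\|.$$

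Since $\|\hat e\|^2\le Cn$ and $n\zeta^2=o(N)$,

$$\|r\|^2=\|\hat e\|^2+2\hat e^TS^{[l]}\hat e+o(N)=\|e-u\|^2+2e^TS^{[l]}e+o(N+\|u\|^2).$$

Substituting $u=Se-Bm$ gives

$$\|u\|^2=\|Bm\|^2+e^TS^2e-2e^TSBm,$$

$$\|r\|^2-\|e\|^2=\|u\|^2-2e^TSe+2e^TS^{[l]}e+2e^TBm+o(N+\|u\|^2).$$

The theorem follows from (15), (18) and Step 4.

## Appendix D. Proof of Theorem 4

If $\nu_l>0$, then $R_1$, $R_\tau$ and $R_{\nu_l}$ are comparable. Theorem 3 gives

$$R_{\nu_l}(\hat\theta)\le(1+\varepsilon)\inf_{\Theta_n^l}R_{\nu_l}+C_\varepsilon\Delta_n .$$

Also $R_\tau\le\max\{1,\tau/\nu_l\}R_{\nu_l}$ and $R_{\nu_l}\le\max\{1,\nu_l/\tau\}R_\tau$. Together with the expansion of ASE, these give (2) and (3).

If $\nu_l<0$, take $a=(l+1)^2L^9$ and $\gamma=n^2$. By (9), $D\ge cn/L^9$. By (11) with $W=1/h$, $\|Bm\|^2=o(D)$. Theorem 3 at this point implies $\mathrm{CV}_l(\hat\theta)-\|e\|^2/n\le-c/L^9$. Applied at $\hat\theta$, it forces $R_1(\hat\theta)\ge c/L^9$, and then $\mathrm{ASE}(\hat\theta)\ge c/L^9$.

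## Appendix E. Proof of Lemma 7

We first show that if $a\to\infty$, $\gamma a\to\infty$ and $d:=\langle s\rangle\to0$, then

$$ad\to\infty,\qquad\sum_j\Gamma_jp_j=\{\tau-\tau_l+o(1)\}d,\qquad\langle p^2f\rangle=\{\tau+o(1)\}d. \tag{19}$$

By (8), $k_a(\omega)\asymp ae^{-a^2\omega^2/2}$ for $a\ge1$ and $|\omega|\le\pi$. Define $\omega_0>0$ by $\gamma a=e^{a^2\omega_0^2/2}$, so that $a\omega_0\to\infty$. We have $s\ge c$ for $|\omega|\le\min\{\omega_0,\pi\}$, which gives $ad\to\infty$. Moreover

$$s(1-s)\le\min\{\gamma k_a,(\gamma k_a)^{-1}\}\le Ce^{-a^2(|\omega|-\omega_0)^2/2},$$

so $\langle s(1-s)\rangle=O(1/a)=o(d)$.

Fix $\omega\in(0,\pi]$. Monotonicity gives $s(\omega/2)\le2\pi d/\omega\to0$. Since $k_a(\omega)/k_a(\omega/2)\to0$, it follows that $s(\omega)/d\to0$. Thus $s/d$ concentrates at the origin. Consequently $s_j/d\to1$ for each $j$, $|s_j|\le d$, and $\langle s^2f\rangle\sim\tau d$.

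Finally, $A=I+O(d)$, and $p_j=(s*A^{-1}\delta_0)_j$ for $|j|>l$. Hence $p_j=s_j+O(d^2)$ for these $j$, and $\|p-s\|=O(d)$. This proves (19).

Now take $\gamma=1$ and let $a\to\infty$. Then $w(0)^2=O(a^{-2})=o(d)$, so the ratio in (4) tends to $2(\tau-\tau_l)/\tau$.

## Appendix F. Proofs of Theorems 8 and 9

In Steps 1 to 3, $l\le L^{20}$ and $\theta\in\Theta_n\setminus\Theta_n^l$. Put

$$H=\lceil(l+1)^2L^{13}\rceil,\qquad y_0=\frac1{2L(1+a)},$$

so that $y_0H\ge L^3/4$. Call a quantity *negligible* if it is $O(e^{-cL^3})$. It remains negligible after multiplication by any fixed power of $n$ or of $1/b(0)\le e^{2L^2}$. Call $i$ *interior* if $2H<i\le n-2H$.

**Step 1: localization.** Evaluate the sum in (8) at $\omega+\mathrm iy$ with $|y|\le y_0$. The terms with $a|\omega+2\pi j|\le2L$ have argument at most one in modulus, so their real parts are positive. The other terms total at most $C(1+a)e^{-2L^2}$. Hence

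$$\operatorname{Re}\{1+\gamma k_a(\omega+\mathrm iy)\}\ge1/2. \tag{20}$$

Following Combes & Thomas (1973), conjugate $I+\gamma\Omega$ by $\operatorname{diag}(e^{\pm y_0j})$. The result is a Toeplitz matrix with the symbol in (20), so its inverse has norm at most $2$. The same holds on $\mathbb Z$. Thus

$$|(B_0)_{ij}|\le2e^{-y_0|i-j|},\qquad|b_j|\le2e^{-y_0|j|}. \tag{21}$$

If $H<i\le n-H$, then $I+\gamma\Omega$ maps $(b_{j-i})_{j=1}^n$ to $\delta_i$ plus a negligible vector. So row $i$ of $B_0$ equals $(b_{j-i})_j$ up to a negligible error.

Harnack's inequality applied to (20) also shows that $b\ge\frac13\max b$ on an interval of length $y_0$. On any such interval, Lagrange interpolation gives $\int|z(\omega)|^2d\omega\ge c_ly_0^{4l+1}\|z\|^2$ for $z$ supported on $|j|\le l$. Therefore

$$\|A^{-1}\|\max b\le n^{o(1)}\qquad\text{when }l\text{ is fixed}. \tag{22}$$

**Step 2: the intercept.** Put $\hat\mu=\mathbf 1^TB_0Y/\mathbf 1^TB_0\mathbf 1$ and $t=b(0)^2/\mathbf 1^TB_0\mathbf 1$. Since $B_0\succeq b(0)I$, we have $t\le b(0)/n$.

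For interior $i$, (5) and Step 1 show that $B_{JJ}$ differs negligibly from $A'=A-t\mathbf 1\mathbf 1^T\succeq\frac12b(0)I$. Put $z'=A'^{-1}\delta_0$ and $w'=b*z'$. Up to negligible errors,

$$r_i=(w'*Y)_i-\hat\mu w'(0),\qquad(SY-m)_i=(s*e-b*m)_i+\hat\mu b(0). \tag{23}$$

All these filters are negligible outside $|j|\le2H$, and we truncate them there.

We have $Az'=\delta_0+t'\mathbf 1$, where $t'=t\mathbf 1^Tz'$ satisfies

$$|t'|\le|w'(0)|/n\le n^{-1+o(1)}\|w'\|.$$

Let $w''$ equal $\delta_0$ on $|j|\le l$ and $w'$ elsewhere. Then $\|w''-w'\|\le n^{-1+o(1)}\|w'\|$. For fixed $l$, (22) gives the same bound for $w'-w=t'\,b*(A^{-1}\mathbf 1)$.

**Step 3: lower bounds.** Consider the empirical covariances, over interior $i$, of the sequences $e_{i-j}$ and $m(x_{i-j})$ with $|j|\le2H$. By (13), a union bound and Hölder continuity, w.h.p. they are all within a negative power of $n$ of their limits. These limits are $\Gamma_{j-j'}$ for two error sequences, $v$ for two mean sequences, and $0$ for one of each.

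Hence there is $\eta\in(0,1/3)$ such that, for all filters $z,\tilde z$ supported on $|j|\le2H$, the empirical variance of $z*e+\tilde z*m$ is

$$\langle|z|^2f\rangle+v\tilde z(0)^2+O(n^{-\eta})(\|z\|^2+\|\tilde z\|^2). \tag{24}$$

A mean square is at least the corresponding variance, and $\min f>0$. So (23) and (24) give

$$\mathrm{CV}_l(\theta)\ge(1-Cn^{-\eta})\Big\{\sigma^2+\mathcal E(p^\sharp)-2\sum_j\Gamma_jp_j^\sharp\Big\},\qquad\mathrm{ASE}(\theta)\ge\mathcal E(s)-Cn^{-\eta}. \tag{25}$$

Here $p^\sharp=\delta_0-w''$. For fixed $l$ we may also take $p^\sharp=p$.

If a filter $z$ is negligible outside $|j|\le2H$, then either $|z(0)|\le1/2$ or, by Cauchy-Schwarz, $\|z\|^2\ge c/H$. Thus

$$\mathcal E(p^\sharp)\ge c/H,\qquad\mathcal E(s)\ge c/H. \tag{26}$$

**Step 4: proofs of Theorem 8(i) and Theorem 9.** If $l$ is fixed and $\Lambda_l<1$, the braces in (25) are at least $\sigma^2+(1-\Lambda_l)\mathcal E(p)$.

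If $l\in\mathcal L_n$, we use that $p^\sharp$ vanishes on $|j|\le l$. By (26),

$$\Big|\sum_j\Gamma_jp^\sharp_j\Big|\le C\Big(H\sum_{|j|>l}\Gamma_j^2\Big)^{1/2}\mathcal E(p^\sharp)\le CL^{-1/2}\mathcal E(p^\sharp).$$

In both cases $\mathrm{CV}_l\ge\sigma^2+c/H$ and $\mathrm{ASE}\ge c/H$ throughout $\Theta_n\setminus\Theta_n^l$. By (12) and Theorem 3, both $\mathrm{CV}_l(\theta^\circ)-\sigma^2$ and $\mathrm{ASE}(\theta^\circ)$ are at most a negative power of $n$. Hence w.h.p. $\hat\theta\in\Theta_n^l$, and the infima of ASE over the two regions agree.

Theorem 8(i) now follows from Lemma 7 and Appendix D. For Theorem 9, note that for every $K$ and $l\in\mathcal L_n$,

$$|\tau-\tau_l|\le\sqrt{2K}\,L^{-7}+\sum_{|j|>K}|\Gamma_j|.$$

So $\nu_l\to\tau$ uniformly over $\mathcal L_n$. All the events used hold simultaneously in $l$, and Appendix D applies with leading factor one.

**Step 5: proof of Theorem 8(ii).** Choose fixed $a,\gamma$ for which the ratio in (4) exceeds one. By (21) and (7), at this parameter $\hat\mu\to\int m$ in probability and the non-interior sites contribute $o_P(1)$ to $\mathrm{CV}_l$. Then (23) and (24) give

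$$\mathrm{CV}_l(\gamma,a/n)\xrightarrow{P}\sigma^2+\mathcal E(p)-2\sum_j\Gamma_jp_j<\sigma^2 .$$

So w.h.p. $\mathrm{CV}_l(\hat\theta)\le\sigma^2-c$.

On $\Theta_n^l$, (17) gives $D/n\to0$, and Theorem 3 gives $\mathrm{CV}_l\ge\sigma^2-o_P(1)$ uniformly. Hence $\hat\theta\notin\Theta_n^l$. By (25), its filter satisfies $\sum_j\Gamma_jp_j\ge c$, and so $\|p\|\ge c$.

If $\langle s\rangle\le1/(4l+2)$, then $\|A^{-1}\|\le2$ and $\|p\|\le C\|s\|\le C\langle s\rangle^{1/2}$. It follows that $\langle s\rangle\ge c$ at $\hat\theta$ in every case. Since $\mathcal E(s)\ge\langle s\rangle^2\min f$, the second bound in (25) completes the proof.

## Appendix G. Proof of Corollary 10

Part (a) follows from (2) and (12).

For (b), let $K=\lceil L/(2\log\varrho)\rceil$ and $h=1$. Truncating the Chebyshev series of $m(x)e^{x^2/2}$ gives a polynomial $\sum_{j\le K}\alpha_jx^j$ with uniform error $O(\varrho^{-K})$ on $[0,1]$ and $\sum|\alpha_j|\le C^K$. The function $g(x)=e^{-x^2/2}\sum\alpha_jx^j$ has

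$$\|g\|_h^2=\sum_jj!\,\alpha_j^2\le C^{2K}K!.$$

Take $\gamma=C^{2K}K!$, which is below $e^{L^2}$. By (5), $\|Bm\|^2=O(1)$. Apply (10) with $K'=\lceil(1+\varepsilon)K\rceil$ in place of $K$. The expectation is at most $1/K'!$, and $\gamma n/K'!\to0$. Thus $\inf R_{\nu_l}\le\{\nu_l+o(1)\}K/n$, and (2) gives the upper bound.

The proof of (2) uses $m$ only through a bound on its Hölder norm and a lower bound on $v$. The inequality $\Lambda_l<1$ persists under small changes of $v$. This gives the stated uniformity.

For the lower bound, let the columns of $Z$ be an orthonormal basis of the polynomials of degree below $K''=\lfloor(1-\varepsilon)K\rfloor$ on the design. Use the prior $m+Zz$ with $z\sim N(0,LI)$. By (16) and Bernstein's bound on the growth of polynomials, w.h.p. the perturbation is at most $CL^2n^{-1/2}\varrho^{K''}=o(1)$ on the ellipse.

By (16) again, unit vectors in the range of $Z$, extended by zero, have first differences of norm $o(1)$, uniformly. Their Fourier mass therefore concentrates at the origin. The inverse covariance matrix $\Sigma^{-1}$ of the errors is at most the Toeplitz matrix of $1/f$. Hence $Z^T\Sigma^{-1}Z\preceq\{\tau^{-1}+o(1)\}I$.

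The posterior of $z$ is thus Gaussian with covariance at least $\{\tau-o(1)\}I$. By Anderson's inequality, the total squared error of any estimator is stochastically at least $\{\tau-o(1)\}\chi^2_{K''}$. So it exceeds $(1-2\varepsilon)\tau K$ w.h.p. under the prior. The prior concentrates on any fixed ball around $m$, which proves the claim.

## Appendix H. Proof of Theorem 11

For $l=0$, the function $w=b/\langle b\rangle$ is positive, increasing on $[0,\pi]$ and has mean one. If $f$ is nondecreasing there, Chebyshev's association inequality gives $\sum_j\Gamma_jp_j=\langle f\rangle-\langle wf\rangle\le0$. This proves (a).

For (b), rescale so that $\sigma^2=1$, and let $f_\phi$ be the AR(1) spectral density. The ratio in (4) exceeds one exactly when

$$Q(w;\phi,v):=\langle w^2f_\phi\rangle+vw(0)^2<1 .$$

With $\chi=(1+\phi)/(1-\phi)$, the spectral mass of $|\omega|\le\pi t$ is

$$F_\phi(t)=\tfrac2\pi\arctan\{\chi\tan(\pi t/2)\}.$$

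This increases strictly with $\phi$. So $Q$ decreases strictly with $\phi$ whenever $w$ is nonnegative, nondecreasing and nonconstant.

Let $\phi_c$ be the infimum of those $\phi$ for which $Q<1$ at some $(a,\gamma)$. Then $\Lambda_0>1$ for $\phi>\phi_c$, and $\phi_c$ is nondecreasing in $v$.

Fix $0<t<1$, take $\gamma=e^{a^2\pi^2t^2/2}$ and let $a\to\infty$. Then $w$ tends to the ideal filter $w^t=1_{\{|\omega|>\pi t\}}/(1-t)$, for which $Q=\{1-F_\phi(t)\}/(1-t)^2$. This is below one for some $t$ exactly when $\chi>\chi^*$. Hence $\phi_c\le\phi^*$.

The function defining $\chi^*$ exceeds one, equals $2-t+O(t^2)$ near zero, and diverges at one. So its minimum is attained, and $0<\phi^*<1/3$.

**A compactness property.** Take sequences with $\phi_k\to\phi\in(-1,1/3)$ and $v_k\to v\in(0,\infty]$. Suppose the ratios in (4) at $(a_k,\gamma_k)$ have lower limit at least one. We claim that a subsequence of the filters $w$ converges, in $L^2$ and at the origin, to a nonconstant nondecreasing $w^\infty$ with $Q(w^\infty;\phi,v)\le1$. If $v=\infty$, the limit is an ideal filter, and we read $\infty\cdot0$ as $0$.

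Along the sequence, $c\|p\|^2+v_kw(0)^2\le\mathcal E(p)\le C\|p\|$. So $\|p\|$ and $\mathcal E(p)$ are bounded, and $\limsup Q\le1$.

If $a_k$ is bounded, a subsequence of the $w$ converges uniformly to a strictly positive function. The inequality $v_kw(0)^2\le C\|p\|$ then shows that $v<\infty$ and that the limit is nonconstant.

If $a_k\to\infty$, then $k_a(\omega)/k_a(\omega')\to\infty$ for $0\le\omega<\omega'\le\pi$. So along a subsequence $b\to1_{\{|\omega|>\pi t\}}$ almost everywhere, for some $t\in[0,1]$. There are three cases.

- If $t=1$, then $w$ concentrates at $\pm\pi$ and $\|p\|\to\infty$, which is excluded.
- If $t=0$, then $\|p\|\to0$, so $w(0)\to0$ and $\gamma a\to\infty$. By (19), the ratios have upper limit at most $\max\{0,2(1-1/\chi)\}<1$, which is also excluded.
- If $0<t<1$, then $w\to w^t$ in $L^2$ and $w(0)\to0$.

This proves the claim.

**Consequences.** Suppose $\phi<\phi_c$ and $\Lambda_0\ge1$. The limit $w^\infty$ then has $Q<1$ at every $\phi'\in(\phi,\phi_c)$. So do the filters that approximate it, contradicting the definition of $\phi_c$. Thus $\Lambda_0<1$ for $\phi<\phi_c$.

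If $\phi_c\le0$, take $\phi_k\downarrow0$. The limit would satisfy $\langle(w^\infty)^2\rangle\le1$, which is impossible for a nonconstant function of mean one. Thus $\phi_c>0$.

If $\phi_c$ stayed below some $\phi<\phi^*$ as $v\to\infty$, some ideal filter would have $Q\le1$ at $\phi$. This contradicts the definition of $\chi^*$. Thus $\phi_c\to\phi^*$.

Finally, for fixed $\phi>0$ and $a$, as $\gamma\to0$,

$$\langle w^2f_\phi\rangle=1-2\gamma\sum_{j\ne0}q^{j^2}\phi^{|j|}+O(\gamma^2).$$

So $Q<1$ for a small fixed $\gamma$ and all sufficiently small $v$. Thus $\phi_c\to0$ as $v\to0$.

## References

N.S. Altman. Kernel smoothing of data with correlated errors. *J. Amer. Statist. Assoc.*, 85:749–759, 1990.

S. Arlot and F. Bach. Data-driven calibration of linear estimators with minimal penalties. In *Advances in Neural Information Processing Systems 22*, 2009.

A. Atanasov, J.A. Zavatone-Veth and C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607, 2024.

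B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38:1227–1248, 2017.

L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, 138:33–73, 2007.

C.K. Chu and J.S. Marron. Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.*, 19:1906–1918, 1991.

J.M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34:251–270, 1973.

K. De Brabanter, J. De Brabanter, J.A.K. Suykens and B. De Moor. Kernel regression in the presence of correlated errors. *J. Mach. Learn. Res.*, 12:1955–1976, 2011.

K. De Brabanter, F. Cao, I. Gijbels and J. Opsomer. Local polynomial regression with correlated errors in random design and unknown correlation structure. *Biometrika*, 105:681–690, 2018.

Y.K. Golubev, B.Y. Levit and A.B. Tsybakov. Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli*, 2:167–181, 1996.

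P. Hall, S.N. Lahiri and J. Polzehl. On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. *Ann. Statist.*, 23:1921–1936, 1995.

J.D. Hart. Kernel regression estimation with time series errors. *J. Royal Statist. Soc. B*, 53:173–187, 1991.

T.Y. Kim, B.U. Park, M.S. Moon and C. Kim. Using bimodal kernel for inference in nonparametric regression with correlated errors. *J. Multivariate Anal.*, 100:1487–1497, 2009.

K.-C. Li. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.*, 14:1101–1112, 1986.

K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, 15:958–975, 1987.

S. Liu and X. Kong. Nonparametric regression and error covariance function estimation: beyond short-range dependence. arXiv:2504.19071, 2025.

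R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316:573–577, 1993.

A. Rabinowicz and S. Rosset. Cross-validation for correlated data. *J. Amer. Statist. Assoc.*, 117:718–731, 2022.

M. Rudelson and R. Vershynin. Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18(82):1–9, 2013.

P. Sollich and C.K.I. Williams. Using the equivalent kernel to understand Gaussian process regression. In *Advances in Neural Information Processing Systems 17*, 2005.

I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52:4635–4643, 2006.

J.A.K. Suykens, T. Van Gestel, J. De Brabanter, B. De Moor and J. Vandewalle. *Least Squares Support Vector Machines*. World Scientific, 2002.

H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.
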